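# The price of correct exclusion in sparse principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all the spikes of a covariance matrix are retained, iterative thresholding estimates a sparse principal subspace at the optimal rate while selecting no feature with zero loadings. We show that these two properties can become incompatible once the model allows one weaker spike on which no sparsity is imposed. Consider a Gaussian spiked model with $p\ge n^3$, $\log p=o(n)$, a fixed number of bounded spikes and a constant eigengap, whose target eigenvectors lie in a fixed weak-$\ell_r$ ball. We determine, up to constants, the minimax risk among estimators that select an irrelevant feature with probability at most $1/p$. The constraint is free for $r<4/3$ and worsens the exponent of the rate for $r>4/3$, even when the extra spike is absent. For polynomial-time estimators and polynomial $p$, the transition moves to $r=1$ under the planted clique hypothesis, and we determine the optimal exponent there too.

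## 1. Introduction

In high-dimensional data analysis, sparse principal component analysis (PCA) serves two purposes. It estimates a low-dimensional subspace, and it reports the features on which that subspace depends. The report is useful only if the listed features do load on the subspace.

A standard framework takes $x_1,\dots,x_n$ to be i.i.d. $N_p(0,\Sigma)$ with

$$\Sigma=I+\sum_{j=1}^{\bar m}\lambda_j^2q_jq_j',\qquad \lambda_1^2\ge\dots\ge\lambda_{\bar m}^2\ge0, \tag{1.1}$$

where the $q_j$ are orthonormal. The target is $\mathcal P_m=\operatorname{span}\{q_1,\dots,q_m\}$.

For fixed spikes and eigenvectors in a fixed weak-$\ell_r$ ball, Ma [13] proved that iterative thresholding attains the rate $(\log p/n)^{1-r/2}$. This improves on the rate $(\log p/n)^{1/2-r/4}$ of diagonal thresholding [11] and is minimax; see also [3, 7, 17]. Theorem 3.3 of [13] adds a *correct exclusion* property: with high probability, each selected feature has a sizable loading on one of the $\bar m$ spikes. When $m=\bar m$, each selected feature is therefore relevant to the target.

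The data cannot confirm that $m=\bar m$, because a further spike may be undetectable. It is thus natural to ask whether the optimal rate and the guarantee of relevance both survive when the discarded spikes are only assumed to be weaker than the retained ones.

We answer this question by finding the best rate compatible with the guarantee, which we call *exact exclusion*. Suppose the spikes are bounded, the eigengap and the radius of the ball are constant, and $n^3\le p\le n^{O(1)}$. The optimal risk is then $n^{-a+o(1)}$, with $a$ as follows.

| Estimators | $0<r\le1$ | $1<r\le4/3$ | $4/3<r<2$ |
|---|---|---|---|
| All, or all in polynomial time | $\frac{2-r}2$ | $\frac{2-r}2$ | $\frac{2-r}2$ |
| With exact exclusion | $\frac{2-r}2$ | $\frac{2-r}2$ | $\frac{(2-r)(4-r)}{4r}$ |
| With exact exclusion, in polynomial time | $\frac{2-r}2$ | $\frac{(2-r)(3-r)}4$ | $\frac{(2-r)(3-r)}4$ |

The lower bounds in the last row assume the planted clique hypothesis for $r>1$.

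Feature selection in sparse PCA has mostly been studied through sufficient conditions. Amini and Wainwright [1] treated a single exactly sparse spike. Lei and Vu [12] excluded false positives under a limited correlation condition, for supports of size $O(\sqrt{n/\log p})$. Janková and van de Geer [10] obtained inference for loadings when an inverse Hessian is sparse.

Two negative results are closest to ours. Song and Cheng [16] showed that minimaxity conflicts with the absence of false positives in nearly dense normal means and regression models. There the loss is logarithmic, and it vanishes under polynomial sparsity. Zhu [21] showed that an undetected weak factor prevents adaptive confidence intervals in dense factor models. Computational barriers are known for sparse PCA without a selection constraint [2, 9], and [19] gives evidence of such barriers for testing linear functionals in regression. In our setting, rate-optimal estimation by itself is computationally easy.

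The paper makes three contributions. First, we prove a lower bound under exact exclusion and construct an estimator that attains it, allowing the radius to grow. Second, we show that an estimator with exact exclusion for all $r<2$ cannot improve on the exponent of diagonal thresholding, however small the true $r$ is. Third, we identify the additional cost of polynomial running time.

Section 2 frames the problem and describes the estimators. Sections 3 and 4 state the statistical and computational results. Section 5 contains the proofs.

## 2. Methodology

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The $\nu$th row of a matrix $T$ is $T_\nu$, the $\nu$th coordinate vector is $e_\nu$, and $\Pi_J$ is the projection onto the coordinates in $J$.

A vector $u$ belongs to $w\ell_r(s)$ if its $k$th largest entry in magnitude is at most $sk^{-1/r}$ for every $k$. Equivalently, for every $x>0$, at most $(s/x)^r$ entries have magnitude at least $x$. Throughout,

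$$\tau=\sqrt{(\log p)/n},\qquad M=(s/\tau)^r .$$

### 2.2. Framing the problem: Exact exclusion

Fix integers $1\le m<\bar m$ and numbers $\kappa\ge2$ and $r\in(0,2)$. Let $s=s_n\ge2$. The class $\mathcal F=\mathcal F(r,s)$ consists of the matrices (1.1) with

$$\lambda_1^2\le\kappa,\qquad \lambda_m^2-\lambda_{m+1}^2\ge1/\kappa,\qquad q_1,\dots,q_m\in w\ell_r(s).$$

The subclass $\mathcal F^0=\mathcal F^0(r,s)$ has $\lambda_{m+1}=0$, so that no spike is discarded. Positive constants $c,C$ may depend on $m,\bar m,\kappa,r$ and on tuning constants. Asymptotic statements are uniform over $\mathcal F$.

Let $P$ and $\widehat P$ be the projections onto $\mathcal P_m$ and onto an estimator $\widehat{\mathcal P}$, which may be randomized. As in [13], the loss is $L=\|P-\widehat P\|^2$. A feature $\nu$ is *irrelevant* if $Pe_\nu=0$, and *selected* if $\widehat Pe_\nu\ne0$.

**Definition.** An estimator has *exact exclusion* on $\mathcal F$ if

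$$\sup_{\Sigma\in\mathcal F}\mathbb P_\Sigma(\text{some irrelevant feature is selected})\le 1/p .$$

### 2.3. Thresholding algorithm

Split the data into three parts of size $n'=\lfloor n/3\rfloor$, with sample covariance matrices $S_1,S_2,S_3$. Let $\gamma$ be a large constant. The main step uses a threshold that increases with the excess variance of the feature.

**Algorithm 1 (Variance-dependent thresholding).** The input is a number $\omega\ge0$ and an orthonormal $p\times m$ matrix $W$ computed from $S_1,S_2$.

1. Form $T=(S_3-I)W$.
2. Set $h_\nu=\gamma\tau+\omega\,[((S_3)_{\nu\nu}-1)_++\gamma\tau]^{1/2}$ and $\widehat T_\nu=T_\nu1(\|T_\nu\|>2h_\nu)$.
3. Return the column space of $\widehat T$.

**Initialization.** We use two choices of $W$. Eigenvectors of submatrices are padded with zeros. If a step is undefined, it returns $[e_1,\dots,e_m]$.

**Algorithm 2 (Truncated iteration).**

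1. Let $B=\{\nu:(S_1)_{\nu\nu}>1+2\gamma\tau\}$, and let $W^{(0)}$ contain the $m$ leading eigenvectors of $(S_1)_{BB}$.
2. For $k=1,\dots,\lceil\log^2n\rceil$, keep the $\lceil\gamma M\rceil$ rows of $S_1W^{(k-1)}$ with the largest norms, set the others to zero, and orthonormalize to get $W^{(k)}$.
3. Return the last iterate $\widetilde W$.

**Algorithm 3 (Refinement by scanning).**

1. Choose a maximal family of disjoint nonempty sets $\Omega$ with $|\Omega|\le\tau^{-2}$ and $\|(S_1-I)_{\Omega\Omega}\|>2\gamma\tau|\Omega|^{1/2}$.
2. Let $J$ be the union of these sets and the row support of $\widetilde W$.
3. Return the matrix $\widehat W$ of the $m$ leading eigenvectors of $(S_2)_{JJ}$.

Algorithm 3 uses exhaustive search. Its purpose is to make $\widehat W$ nearly orthogonal to the discarded spikes.

**Bibliographical note.** Algorithm 2 combines diagonal thresholding [11] with truncated iteration [18, 20]. Thresholding after multiplication by a preliminary estimate is used in [3, 7]. The additions here are the threshold $h_\nu$ and Algorithm 3.

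## 3. Statistical properties

Let $R_n$ be the infimum of $\sup_{\mathcal F}\mathbb EL$ over all estimators with exact exclusion on $\mathcal F$.

### 3.1. A special case

**Theorem 3.1.** *Suppose that $s$ is fixed, $p\ge n^3$ and $(\log p)/n\to0$. Then*

$$R_n\asymp\begin{cases}\tau^{2-r},&r<4/3,\\ \tau^{2/3}\log^{2/3}(1/\tau),&r=4/3,\\ \tau^{(2-r)(4-r)/(2r)},&r>4/3.\end{cases}$$

*The same holds if the risk is maximized only over $\mathcal F^0$, with exclusion still required on $\mathcal F$.*

The last statement means that the cost is paid even in the models where [13] obtains the rate $\tau^{2-r}$.

### 3.2. Assumptions

The general results allow $s$ to diverge.

**Condition GR.** The dimension satisfies $p\ge n^3$.

**Condition SP.** As $n\to\infty$, $s^r\tau^{1-r/2}\to0$.

Condition SP is the sparsity condition of [13] for spikes of constant order, imposed here only on the retained eigenvectors. It implies $\tau\to0$. The upper bounds remain valid for $p\ge n$. We do not determine $R_n$ when $p<n^3$.

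### 3.3. Key quantities

The rate in [13] is $\rho=M\tau^2=s^r\tau^{2-r}$, which tends to zero. Define

$$b=\begin{cases}\rho^{3/4},&r<4/3,\\ \rho^{3/4}\log(1/\rho),&r=4/3,\\ \rho^{1/r},&r>4/3,\end{cases}\qquad\qquad \vartheta=\tau+b\sqrt\tau .$$

The level $\vartheta$ replaces $\tau$ as the size below which a loading cannot be certified as nonzero.

Call a unit vector $q$ a *base vector* if $q\in w\ell_r(s/2)$ and it is supported on the first $\lfloor p/2\rfloor$ coordinates. Its associated model is

$$\Sigma_q=I+qq'+\sum_{\nu=p-m+2}^{p}e_\nu e_\nu'\in\mathcal F^0 .$$

### 3.4. Main results

**Lower bound.** The first result holds at every base vector.

**Theorem 3.2.** *Suppose Conditions GR and SP hold. There is $c>0$ such that, for large $n$, every estimator with exact exclusion on $\mathcal F$ satisfies the following.*

1. *For every base vector $q$ and every $\nu\le p/2$ with $|q_\nu|\le c\vartheta$, we have $\mathbb P_{\Sigma_q}(\nu\text{ is selected})\le p^{-1/20}$.*
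2. *$\sup_{\mathcal F^0}\mathbb EL\ge c\,s^r\vartheta^{2-r}$.*

**Upper bound.** The next result shows that Theorem 3.2 is sharp. Together they give Theorem 3.1.

**Theorem 3.3.** *Suppose $p\ge n$ and Condition SP holds. Let $\gamma$, and then $C_1$, be sufficiently large constants. For large $n$:*

1. *Algorithm 1 with $W=\widehat W$ and $\omega=C_1(b+\tau)$ has exact exclusion on $\mathcal F$, and $\sup_{\mathcal F}\mathbb EL\le Cs^r\vartheta^{2-r}$.*
2. *Algorithm 1 with $W=\widetilde W$ and $\omega=0$ satisfies $\sup_{\mathcal F}\mathbb EL\le C\rho$. With probability at least $1-p^{-2}$, each feature it selects has $\lambda_j^2|q_{\nu j}|\ge\gamma\tau/\sqrt{\bar m}$ for some $j\le\bar m$.*

By claim (2), the rate of [13] and its form of correct exclusion are both attainable on $\mathcal F$. That form admits features which load only on a discarded spike. The loss in Theorem 3.2 comes from requiring relevance to the target.

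**Weaker error control.** The conflict does not depend on the stringent level $1/p$.

**Corollary 3.1.** *Suppose Conditions GR and SP hold. If an estimator has risk $o\{s^r(n^{-1/4}b)^{2-r}\}$ uniformly over the models $\Sigma_q$, then*

$$\sup_{\Sigma\in\mathcal F}\mathbb P_\Sigma(\text{some irrelevant feature is selected})\to1 .$$

If $s$ is fixed, $r>4/3$ and $\log p=n^{o(1)}$, this applies to every estimator with risk $O(\rho)$. In particular, it applies to the estimator of [13].

**Adaptation.** Our algorithms use $r$ and $s$, whereas the algorithm of [13] does not. Under exact exclusion, some knowledge of the sparsity is necessary.

**Corollary 3.2.** *Let $s$ be fixed, $p\ge n^3$ and $\tau\to0$. Suppose that, for each $r<2$, an estimator has exact exclusion on $\mathcal F(r,s)$ for all large $n$. Then, for every $r_0\in(0,2)$ and $\delta>0$, and all large $n$,*

$$\sup_{\mathcal F^0(r_0,s)}\mathbb EL\ge\Big(\frac{\log p}{n}\Big)^{1/2-r_0/4+\delta}.$$

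Such an estimator gives up the whole gain in exponent that iterative thresholding achieves over diagonal thresholding.

## 4. Computational complexity

Algorithms 1 and 2 run in polynomial time. Omitting Algorithm 3 raises the certification level to

$$\widetilde\vartheta=\tau+\sqrt{\tau\rho}.$$

**Theorem 4.1.** *Under the assumptions of Theorem 3.3 and for large $n$, Algorithm 1 with $W=\widetilde W$ and $\omega=C_1\sqrt\rho$ has exact exclusion on $\mathcal F$, and $\sup_{\mathcal F}\mathbb EL\le Cs^r\widetilde\vartheta^{2-r}$.*

For the converse, we work in a model of computation where real arithmetic, elementary functions, and uniform and Gaussian draws have unit cost.

**Planted clique hypothesis.** Fix any $\varepsilon\in(0,1/2)$. No randomized polynomial-time test distinguishes, with both error probabilities tending to zero, between $G(2n,1/2)$ and the same graph with a clique planted on $2\lceil n^{1/2-\varepsilon}\rceil$ uniformly chosen vertices.

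**Theorem 4.2.** *Suppose Conditions GR and SP hold, $p\le n^{O(1)}$, and $p,s$ are computable in time polynomial in $n$. Assume the planted clique hypothesis and fix $\delta>0$. No randomized polynomial-time estimator has, for all large $n$, both exact exclusion on $\mathcal F$ and*

$$\sup_{\mathcal F^0}\mathbb EL\le n^{-\delta}s^r\widetilde\vartheta^{2-r}.$$

For fixed $s$ and $r>1$, we have $\widetilde\vartheta\asymp\tau^{(3-r)/2}$, which gives the last row of the table. When $1<r<4/3$, the rate $\rho$ is attainable with exact exclusion, and it is attainable in polynomial time. Under the hypothesis, it is not attainable with both.

## 5. Proof

### 5.1. Main ideas and outline of proof

For the lower bound, add a vector $y$ to the leading factor and introduce a second factor $\alpha e_\nu+z$. The vectors $y$ and $z$ share a random support. They escape detection if $|y_k|\lesssim\tau$ and $|z_k|\lesssim\sqrt\tau k^{-1/4}$. Since the two factors are not orthogonal, the leading eigenvector rotates through an angle of about $y'z$. This cancels a loading of size $\alpha\,y'z$ at $\nu$.

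Sparsity also requires $|y_k|\lesssim sk^{-1/r}$. The angle therefore involves the series $\sum_k k^{-1/4-1/r}$, whose convergence changes at $r=4/3$.

Hiding aligned sparse vectors to move a scalar parameter is an idea from [6, 15]. The estimate specific to our problem is Lemma 5.2, in which the whole second factor is hidden.

For the upper bound, Algorithm 3 absorbs every set of coordinates on which the spikes are visible. What remains obeys the same size constraints as $z$.

Sections 5.2 and 5.3 prove the statistical lower bounds, Sections 5.4 and 5.5 the upper bounds, and Section 5.6 the computational lower bound.

**Preliminary facts.** For $u\in w\ell_r(s)$, $x>0$ and $K\ge1$, direct summation gives

$$\sum_\nu(u_\nu^2\wedge x^2)\le Cs^rx^{2-r},\qquad \sum_{k>K}|u|_{(k)}^2\le Cs^2K^{1-2/r}. \tag{5.1}$$

For any unit vector $q\in\mathcal P_m$,

$$L\ge\|(I-\widehat P)q\|^2\ge\sum_\nu q_\nu^2\,1(\nu\text{ is not selected}). \tag{5.2}$$

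Let $\Sigma_1,\Sigma_2\succeq I$ and $\|\Sigma_1-\Sigma_2\|_F\le1/2$. If $\delta_i$ are the eigenvalues of $\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}$, then

$$1+\chi^2(\mathbb P_{\Sigma_1}\|\mathbb P_{\Sigma_2})=\prod_i(1-\delta_i^2)^{-n/2}\le\exp(n\|\Sigma_1-\Sigma_2\|_F^2). \tag{5.3}$$

Finally, let $\ell$ be the overlap of two independent uniform $K$-subsets of a set of size $p'$. For $x\ge1$,

$$\mathbb Ex^\ell\le\sum_i(x-1)^i\binom Ki(K/p')^i\le\exp(xK^2/p'). \tag{5.4}$$

### 5.2. Hiding a spike

We write the lower bound constructions for $m=1$. For general $m$, add unit spikes on the last $m-1$ coordinates, as in $\Sigma_q$. These coordinates are independent of the others and have the same law in all the models considered, so the arguments are unchanged.

Call the first $\lfloor p/2\rfloor$ coordinates *visible* and the next $\lceil p/3\rceil$ *hidden*. Let $a$ be supported on visible coordinates, let $\nu$ be visible, and let $y,z$ be supported on hidden coordinates. For $\alpha>0$, consider

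$$\Sigma=I+(a+y)(a+y)'+(\alpha e_\nu+z)(\alpha e_\nu+z)'. \tag{5.5}$$

Put $a^\circ=a-a_\nu e_\nu$ and $t=-a_\nu/\alpha$.

**Lemma 5.1.** *There is $\eta_0>0$, depending only on $r$, with the following property. Suppose that $1-\eta_0\le\|a^\circ\|\le1$, that $a^\circ\in w\ell_r(s/2)$ and $y+tz\in w\ell_r(\eta_0s)$, and that $\alpha,|t|,\|y\|,\|z\|\le\eta_0$. If*

$$(1-t^2)\,y'z=t\,(\|a^\circ\|^2+\|y\|^2-\|z\|^2), \tag{5.6}$$

*then the matrix (5.5) belongs to $\mathcal F$ and $\nu$ is irrelevant.*

*Proof.* Rotate the factors $u_1=a+y$ and $u_2=\alpha e_\nu+z$ to

$$v_1=\frac{u_1+tu_2}{\sqrt{1+t^2}}=\frac{a^\circ+y+tz}{\sqrt{1+t^2}},\qquad v_2=\frac{u_2-tu_1}{\sqrt{1+t^2}}.$$

Then $\Sigma=I+v_1v_1'+v_2v_2'$. By (5.6),

$$(1+t^2)v_1'v_2=-t\|a^\circ\|^2+(y+tz)'(z-ty)=0 .$$

The spikes are thus $\|v_1\|^2=1+O(\eta_0)$ and $\|v_2\|^2=O(\eta_0^2)$. The leading eigenvector $v_1/\|v_1\|$ vanishes at $\nu$. As $a^\circ$ and $y+tz$ have disjoint supports, its weak-$\ell_r$ radius is at most $(2^{-r}+\eta_0^r)^{1/r}s/(1-\eta_0)$. This is at most $s$ for small $\eta_0$. ∎

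Let $\mathbb P_*$ be the law of the sample under $I+aa'+\alpha^2e_\nu e_\nu'$.

**Lemma 5.2.** *Let $\eta$ be a small constant, $\|a\|=1$, $\alpha\le\eta\sqrt\tau$ and $K\le\tau^{-2}$. Take pairs $(y_k,z_k)$, $k\le K$, with*

$$|y_k|\le\eta\tau,\qquad |z_k|\le\eta\sqrt\tau\,k^{-1/4}.$$

*Place them on hidden coordinates by a uniform random injection $\pi$, and let $\overline{\mathbb P}$ be the resulting mixture of sample laws under (5.5). Under Condition GR, $\mathrm{TV}(\overline{\mathbb P},\mathbb P_*)\le p^{-1/8}$ for large $n$.*

*Proof.* Consider one observation. Its visible part is $x_V=Gv+\text{noise}$, with $G=[a,\alpha e_\nu]$ and $v\sim N(0,I_2)$. Its hidden part is $x_H=C_\pi v+\text{noise}$, where $C_\pi$ has columns $y$ and $z$. The likelihood ratio relative to $\mathbb P_*$ is

$$\mathcal L_\pi=\mathbb E\big[\exp(x_H'C_\pi v-\|C_\pi v\|^2/2)\mid x_V\big],$$

where the expectation is over $v$ with $x_H$ held fixed. Integrating out $x_H$ gives

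$$\mathbb E_*\mathcal L_\pi\mathcal L_{\tilde\pi}=\mathbb E\exp(v'O\tilde v),\qquad O=C_\pi'C_{\tilde\pi},$$

where $v,\tilde v$ are conditionally independent copies given $x_V$.

These vectors are jointly Gaussian with standard marginals. Their cross-covariance is $\Gamma=G'(I+GG')^{-1}G$. Since $0\preceq\Gamma\preceq G'G$, we have $\Gamma_{11}\le1$, $|\Gamma_{12}|\le\alpha$ and $\Gamma_{22}\le\alpha^2$.

Suppose the two supports share $\ell\ge1$ coordinates, and put $w=\tau\sqrt\ell\le1$. On any $\ell$ coordinates, $y$ has squared norm at most $\eta^2w^2$ and $z$ has squared norm at most $2\eta^2w$. Hence

$$|O_{11}|\le\eta^2w^2,\qquad |O_{12}|,|O_{21}|\le\sqrt2\eta^2w^{3/2},\qquad |O_{22}|\le2\eta^2w .$$

Also $\alpha\le\eta\sqrt w$.

Write $v'O\tilde v=\sum_i\mu_i\zeta_i^2$ with independent standard normals $\zeta_i$. Then $\sum\mu_i=\operatorname{tr}(O\Gamma)$ and $\sum\mu_i^2\le4\|O\|_F^2$. Since $-\frac12\log(1-2\mu)\le\mu+2\mu^2$ for $|\mu|\le1/4$,

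$$\log\mathbb E\exp(v'O\tilde v)\le\operatorname{tr}(O\Gamma)+8\|O\|_F^2\le C\eta^2\tau^2\ell .$$

This also holds for $\ell=0$, when $O=0$.

For $n$ observations, it follows that $1+\chi^2(\overline{\mathbb P}\|\mathbb P_*)\le\mathbb Ep^{C\eta^2\ell}$. As $K\le n\le p^{1/3}$, (5.4) gives

$$\chi^2(\overline{\mathbb P}\|\mathbb P_*)\le\exp(3p^{-1/3+C\eta^2})-1\le p^{-1/4}.$$

The claim follows from $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

**Proposition 5.1.** *Under Conditions GR and SP, there are $\eta,c_1>0$ such that the following holds for large $n$. Let $a=q$ be a base vector, let $\nu$ be visible, and suppose $0<\alpha\le\eta\sqrt\tau$ and $|q_\nu|\le c_1\alpha b$. Then $\mathbb P_*$ is within total variation $p^{-1/8}$ of a mixture of models in $\mathcal F$, in each of which $\nu$ is irrelevant.*

*Proof.* Take $K=\lfloor M\rfloor$, $\lfloor M\rho^{-1/2}\rfloor$ or $\lfloor M/\rho\rfloor$ according as $r<4/3$, $r=4/3$ or $r>4/3$. In each case $K\le\tau^{-2}$. For $\xi\in[-1,1]$ and $k\le K$, set

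$$y_k=\xi\eta\,(\tau\wedge sk^{-1/r}),\qquad z_k=\eta\sqrt\tau\,k^{-1/4}.$$

Then $\|y\|^2\le C\rho$, $\|z\|^2\le2\eta^2$ and $y'z=\xi g$, where

$$g=\eta^2\tau^{3/2}\sum_{k\le K}k^{-1/4}\{1\wedge(M/k)^{1/r}\}\asymp\eta^2b .$$

Choose $c_1\le1$ so that $|t|\le c_1b\le g/2$. The right side of (5.6) then has magnitude at most $(1+o(1))g/2$. At $\xi=\pm1$, the left side equals $\pm(1-o(1))g$. By continuity, some $\xi$ solves (5.6).

It remains to check sparsity. The ratio $bz_k/(\eta sk^{-1/r})$ increases with $k$, and at $k=K$ it equals

$$b\,(\tau^2K)^{-1/4}(K/M)^{1/r}.$$

In the three cases this has order $\rho^{1/2}$, $\rho^{1/4}\log(1/\rho)$ and $1$. Hence $y+tz\in w\ell_r(C\eta s)$, with $C$ independent of $\eta$. For small $\eta$, Lemma 5.1 applies to every placement, and Lemma 5.2 completes the proof. ∎

### 5.3. Proof of the statistical lower bounds

*Proof of Theorem 3.2.* Let $\mathcal A$ be the event that $\nu$ is selected.

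First suppose $|q_\nu|\le\eta\tau$. The matrix $I+q^\circ q^{\circ\prime}$ belongs to $\mathcal F$, makes $\nu$ irrelevant, and is within $2\eta\tau$ of $\Sigma_q$ in Frobenius norm. By Cauchy–Schwarz and (5.3), $\mathbb P_{\Sigma_q}(\mathcal A)^2\le p^{4\eta^2-1}$.

Now suppose $\eta\tau<|q_\nu|\le c\vartheta$. If $c\le\eta/2$, then $|q_\nu|\le2cb\sqrt\tau$. For small $c$, Proposition 5.1 applies with $\alpha=\eta\sqrt\tau$. Exact exclusion gives $\mathbb P_*(\mathcal A)\le p^{-1}+p^{-1/8}$, and so

$$\mathbb P_{\Sigma_q}(\mathcal A)^2\le e^{n\alpha^4}\mathbb P_*(\mathcal A)\le2p^{\eta^4-1/8}.$$

For small $\eta$, both cases yield claim (1).

For claim (2), take $x=c\vartheta$ and

$$q=(\sqrt{1-Dx^2},\underbrace{x,\dots,x}_{D},0,\dots,0)',\qquad D=\lfloor(s/2x)^r\rfloor-1. \tag{5.7}$$

Since $x=O(\sqrt\tau)$, Condition SP gives $Dx^2\asymp s^rx^{2-r}\to0$. Also $D\le x^{-2}=O(n)$, so $q$ is a base vector. Claim (1) and (5.2) give $\mathbb EL\ge Dx^2/2$. ∎

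*Proof of Corollary 3.1.* Put $\alpha=\epsilon_nn^{-1/4}$ and $x=c_1\alpha b$. Let $\epsilon_n\ge1/\log n$ tend to zero slowly enough that the risk is $o(s^rx^{2-r})$. Since $b\ge\rho^{3/4}\ge n^{-3/4}$, we have $D\le x^{-2}=o(p)$, and (5.7) is a base vector.

By (5.2), one of its $D$ equal coordinates, say $\nu$, is selected with probability tending to one. As $n\alpha^4\to0$, (5.3) gives $\mathrm{TV}(\mathbb P_{\Sigma_q},\mathbb P_*)\to0$. Proposition 5.1 transfers the selection probability to a mixture of models in which $\nu$ is irrelevant, and hence to one of them. ∎

*Proof of Corollary 3.2.* Fix $r>r_0\vee4/3$ and let $x=c\vartheta\asymp\tau^{(4-r)/(2r)}$, with $\vartheta$ computed for $r$. Use (5.7) with $r_0$ in the definition of $D$. The vector lies in $w\ell_{r_0}(s/2)\subset w\ell_r(s/2)$. Theorem 3.2(1) and (5.2) give a risk of order at least $\tau^{(2-r_0)(4-r)/(2r)}$. Take $r$ close to $2$. ∎

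### 5.4. Properties of the initial matrices

Write $Q=[q_1,\dots,q_m]$, $\Lambda=\operatorname{diag}(\lambda_1^2,\dots,\lambda_m^2)$ and

$$A=\Sigma-I=Q\Lambda Q'+N .$$

Then $N\succeq0$, $NQ=0$, $\|N\|=\lambda_{m+1}^2$ and $\operatorname{tr}A\le\bar m\kappa$.

We use the following consequence of the Gaussian singular value bounds in [8]. For a fixed orthonormal $p\times d$ matrix $V$, with probability at least $1-2e^{-x^2/2}$,

$$\|V'(S_i-\Sigma)V\|\le\|\Sigma\|(2\delta+\delta^2),\qquad \delta=(\sqrt d+x)/\sqrt{n'}. \tag{5.8}$$

Take $x^2=12|\Omega|\log p$ and a union bound. For large $\gamma$, with probability at least $1-p^{-3}$,

$$\|(S_1-\Sigma)_{\Omega\Omega}\|\le\gamma\tau|\Omega|^{1/2}\quad\text{whenever }|\Omega|\le\tau^{-2}. \tag{5.9}$$

We also use the following fact. If $R$ is invertible and $\|YR^{-1}-Q\|_F<1$, then $Y$ has rank $m$, and any orthonormal basis $W$ of its column space satisfies

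$$\|WW'-P\|\le\|(I-P)W\|_F=\|(I-WW')Q\|_F\le\|YR^{-1}-Q\|_F. \tag{5.10}$$

**Lemma 5.3.** *On the event (5.9), for large $n$, $\|(I-P)\widetilde W\|_F\le C\sqrt\rho$.*

*Proof.* Put $\epsilon_k=\|(I-P)W^{(k)}\|_F$.

*The initial point.* Each $\nu\in B$ has $A_{\nu\nu}\ge\gamma\tau$, so $|B|\le C/\tau$. Each $\nu\notin B$ has $\|Q_\nu\|^2\le\kappa A_{\nu\nu}\le C\tau$. By (5.1) and Condition SP, $\|\Pi_{B^c}Q\|_F\to0$. By (5.9), $\|(S_1-\Sigma)_{BB}\|\to0$. Comparing $W^{(0)}$ with an orthonormalization of $\Pi_BQ$ therefore gives

$$o(1)\ge\operatorname{tr}\Lambda-\operatorname{tr}(W^{(0)\prime}AW^{(0)})\ge(\lambda_m^2-\lambda_{m+1}^2)\epsilon_0^2 .$$

*One iteration.* Let $H$ collect the $\lceil M\rceil$ largest coordinates of each $q_j$, $j\le m$. Then $\|\Pi_{H^c}Q\|_F\le C\sqrt\rho$.

Let $\mathcal K$ be the set of rows kept at step $k$. Let $\Omega$ be the union of $H$, $\mathcal K$ and the row support of $W^{(k-1)}$, so that $|\Omega|\le CM+C\tau^{-1}1(k=1)$. Set

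$$Y=\Pi_\Omega S_1W^{(k-1)},\qquad R=(I+\Lambda)Q'W^{(k-1)},\qquad Y_0=\Pi_HQR .$$

Since $\Sigma W^{(k-1)}=QR+\Sigma(I-P)W^{(k-1)}$, (5.9) yields

$$\|Y-Y_0\|_F\le(1+\lambda_{m+1}^2)\epsilon_{k-1}+C\sqrt\rho+C\sqrt\tau\,1(k=1).$$

Next, $\Pi_{\mathcal K}Y-Y_0=\Pi_{\mathcal K\cup H}(Y-Y_0)-\Pi_{H\setminus\mathcal K}Y$. Every row of $Y$ in $H\setminus\mathcal K$ is no longer than every row in $\mathcal K\setminus H$, where $Y_0$ vanishes. Hence

$$\|\Pi_{\mathcal K}Y-Y_0\|_F\le\Big[1+\Big(\frac{|H|}{|\mathcal K|-|H|}\Big)^{1/2}\Big]\|Y-Y_0\|_F .$$

The bracket is arbitrarily close to one for large $\gamma$. Moreover,

$$\sigma_{\min}(R)\ge(1+\lambda_m^2)\sqrt{1-\epsilon_{k-1}^2},\qquad \frac{1+\lambda_{m+1}^2}{1+\lambda_m^2}\le1-\frac1{\kappa(1+\kappa)} .$$

Thus, while $\epsilon_{k-1}$ is below a small constant, (5.10) gives

$$\epsilon_k\le(1-c)\epsilon_{k-1}+C\sqrt\rho+C\sqrt\tau\,1(k=1).$$

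By induction this holds for every $k$. After $\lceil\log^2n\rceil$ steps the error is $O(\sqrt\rho)$, because $\rho\ge1/n$. ∎

In particular, $\|N^{1/2}\widetilde W\|\le C\sqrt\rho$ and $\sigma_{\min}(\Lambda Q'\widetilde W)\ge c$. Scanning improves the first bound.

**Proposition 5.2.** *For large $n$, with probability at least $1-3p^{-3}$,*

$$\|N^{1/2}\widehat W\|\le C(b+\tau),\qquad \sigma_{\min}(\Lambda Q'\widehat W)\ge c .$$

*Proof.* Condition on a value of $S_1$ satisfying (5.9).

*The set $J$.* Each set chosen in Algorithm 3 satisfies

$$\operatorname{tr}A_{\Omega\Omega}\ge\gamma\tau|\Omega|^{1/2}\ge\gamma\tau^2|\Omega| .$$

The sets are disjoint, so $|J|\le C\tau^{-2}=o(n)$. By maximality,

$$\|N_{\Omega\Omega}\|\le\|A_{\Omega\Omega}\|\le3\gamma\tau|\Omega|^{1/2}\quad\text{for }\Omega\subset J^c,\ |\Omega|\le\tau^{-2}. \tag{5.11}$$

*The omitted loadings.* Let $E=\Pi_{J^c}Q$. Since $J$ contains the row support of $\widetilde W$, Lemma 5.3 gives $\|E\|_F\le C\sqrt\rho$.

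Take a column $y$ of $E$ and rank its entries in $J^c$ by magnitude. Let $\Omega_0$ contain the ranks up to $M$. For $1\le l\le\log_2(1/\rho)$, let $\Omega_l$ contain the ranks in $(2^{l-1}M,2^lM]$. The bound on $E$, together with (5.1) and (5.11), gives

$$\|y_{\Omega_l}\|\le C\rho^{1/2}2^{l(1/2-1/r)},\qquad \|N_{\Omega_l\Omega_l}\|^{1/2}\le C(2^l\rho)^{1/4}.$$

The remaining entries have norm at most $C\rho^{1/r}$. Therefore

$$\|N^{1/2}E\|\le C\rho^{3/4}\sum_{0\le l\le\log_2(1/\rho)}2^{l(3/4-1/r)}+C\rho^{1/r}\le Cb. \tag{5.12}$$

*Population eigenvectors.* Let $U$ contain the $m$ leading eigenvectors of $\Pi_JA\Pi_J$, and let $\Delta$ be the diagonal matrix of their eigenvalues. These eigenvalues are at least $\lambda_m^2(1-\|E\|^2)$. By interlacing, all the others are at most $\lambda_{m+1}^2$.

Multiply $U\Delta=\Pi_JAU$ by $N^{1/2}$ and use $N^{1/2}\Pi_JQ=-N^{1/2}E$. This gives

$$(N^{1/2}U)\Delta=-N^{1/2}E\Lambda Q'U+(N^{1/2}\Pi_JN^{1/2})(N^{1/2}U).$$

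Taking norms, the eigengap and (5.12) imply $\|N^{1/2}U\|\le Cb$.

*Sample eigenvectors.* Complete $U$ by $U_\perp$ to an orthonormal eigenbasis of $\Sigma_{JJ}$. If $X$ is the second part of the data, then $X_1=XU$ and $X_2=XU_\perp$ are independent. Put

$$G=X_2'X_2/n',\qquad F=X_2'X_1/n',\qquad \widehat W=UW_1+U_\perp W_2 .$$

Let $\widehat\Delta$ contain the $m$ leading eigenvalues of $(S_2)_{JJ}$. The eigenvector equation gives $FW_1+GW_2=W_2\widehat\Delta$.

By (5.8), $\|(S_2-\Sigma)_{JJ}\|=o(1)$ with probability at least $1-p^{-3}$. On this event $\|G\|\|\widehat\Delta^{-1}\|\le1-c$, so

$$W_2=\sum_{l\ge0}G^lFW_1\widehat\Delta^{-l-1}.$$

Given $X_2$, each entry of $q_j'U_\perp G^lF$ is centered normal with variance at most $C\|G\|^{2l+1}/n$. By a union bound, with probability at least $1-p^{-3}$,

$$\|q_j'U_\perp G^lF\|\le C(l+1)\tau\|G\|^{l+1/2}\quad\text{for all }l\ge0,\ j\le\bar m .$$

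Summing the series gives $\|N^{1/2}U_\perp W_2\|\le C\tau$, which proves the first claim.

Finally, $\widehat W'A\widehat W\succeq(\lambda_m^2-o(1))I$ and $\widehat W'N\widehat W\preceq\lambda_{m+1}^2I$. Hence $\widehat W'Q\Lambda Q'\widehat W\succeq I/(2\kappa)$, which gives the second claim. ∎

### 5.5. Proof of the upper bounds

*Proof of Theorems 3.3 and 4.1.* Condition on $W$ and put $R=\Lambda Q'W$. By Section 5.4, we may assume $\sigma_{\min}(R)\ge c$. In the two cases with $\omega>0$, we may also assume $\|N^{1/2}W\|\le\omega$. Write

$$T=QR+NW+(S_3-\Sigma)W .$$

Apply (5.8) to the span of $e_\nu$ and the columns of $W$. With probability at least $1-p^{-3}$, every row of $(S_3-\Sigma)W$ has norm at most $\gamma\tau$, and $|(S_3-\Sigma)_{\nu\nu}|\le\gamma\tau$ for all $\nu$. The exceptional events have total probability at most $p^{-2}\le\rho$, so they do not affect the risk bounds.

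Suppose $\omega>0$. Since $\|(NW)_\nu\|\le N_{\nu\nu}^{1/2}\|N^{1/2}W\|\le\omega A_{\nu\nu}^{1/2}$, we have

$$\|T_\nu-Q_\nu R\|\le h_\nu .$$

Every row with $Q_\nu=0$ is therefore removed. This proves exact exclusion.

A retained row has $\|Q_\nu R\|\ge h_\nu$, and a removed row has $\|Q_\nu R\|\le3h_\nu$. Hence

$$\|\widehat T_\nu-Q_\nu R\|\le\|Q_\nu R\|\wedge3h_\nu .$$

Also $h_\nu^2\le C(\tau^2+\omega^2\tau+\omega^2A_{\nu\nu})$. Summing over $\nu$, with (5.1) and $\operatorname{tr}A\le C$, gives

$$\|\widehat T-QR\|_F^2\le Cs^r(\tau+\omega\sqrt\tau)^{2-r}+C\omega^2 .$$

For both choices of $\omega$, we have $\omega^2\le C\rho$, and the right side tends to zero by Condition SP. Now (5.10) proves Theorem 3.3(1) and Theorem 4.1.

Suppose $\omega=0$. The same argument, centered at $AW$, gives

$$\|\widehat T_\nu-(AW)_\nu\|\le(\|Q_\nu R\|\wedge3\gamma\tau)+\|(NW)_\nu\| .$$

Since $\|N\widetilde W\|_F^2\le C\rho$, the loss is $O(\rho)$. A retained row satisfies $\gamma^2\tau^2\le\|A_\nu\|^2=\sum_j\lambda_j^4q_{\nu j}^2$. This proves Theorem 3.3(2). ∎

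### 5.6. Proof of the computational lower bound

*Proof of Theorem 4.2.* Suppose such an estimator exists. Theorem 3.2 then forces $\rho\ge\tau$ for all large $n$, since otherwise $\widetilde\vartheta\le2\tau\le2\vartheta$. Fix

$$0<\varepsilon<\min\{\delta/6,(2-r)/5\},\qquad k=\lceil n^{1/2-\varepsilon}\rceil,\qquad d=\lfloor M/(2k)\rfloor .$$

As $M\ge1/\tau\gg k$, we have $dk\asymp M$. Condition SP gives $M\le n^{1/2+r/4}$, so

$$(nd)^2/p\le n^{-1+r/2+2\varepsilon}\to0. \tag{5.13}$$

We build a planted clique test. Step 1 uses known devices: Gaussianization [14], cloning [5] and random rotation [4]. Below, $\approx$ denotes total variation distance $o(1)$.

*Step 1: Extracting a factor from the graph.* Take the $n\times n$ adjacency block between two fixed halves of the vertices. Under the alternative, the clique meets the halves in sets $\Omega_1,\Omega_2$. With probability tending to one, their sizes satisfy

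$$k_1,k_2=k\{1+O(k^{-1/2}\log n)\}.$$

Condition on such sets.

Let $\mu=1/\log n$, and let $\phi_\mu$ be the $N(\mu,1)$ density. Replace each edge by a draw from $\phi_\mu$. Replace each nonedge by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, using at most $n$ rounds of rejection sampling from $\phi_0$.

Since $\int(\phi_\mu-2\phi_0)_+\le e^{-c\log^2n}$, a fair bit becomes standard normal up to a superpolynomially small error. The resulting matrix is $\approx\mu1_{\Omega_1}1_{\Omega_2}'+Z$, where $Z$ is standard Gaussian.

Multiply on the left by a Haar orthogonal matrix. The mean becomes $\mu\sqrt{k_1}(v/\|v\|)1_{\Omega_2}'$, with $v\sim N(0,I_n)$ independent of the noise. Replacing $\|v\|$ by $\sqrt n$ changes this mean by $O_P(\mu k/\sqrt n)=o_P(1)$ in Frobenius norm. We therefore obtain

$$Y\approx g\,v1_{\Omega_2}'+Z,\qquad g=\mu\sqrt{k_1/n}.$$

Under the null, $Y\approx Z$.

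A column can be split into $l$ columns with independent standard noise, each carrying $l^{-1/2}$ times its signal. To do so, append $l-1$ noise columns and multiply by an orthogonal matrix with constant first row.

Split each column of $Y$ in two. Sum the first copies and divide by $\sqrt n$, obtaining one *anchor* column with signal $\alpha v$. Split each second copy into $d$ columns, obtaining $nd$ *carrier* columns. Of these, $K=dk_2\le M$ have signal $\beta v$ and the rest have none. Here

$$\alpha=gk_2/\sqrt{2n},\qquad \beta=g/\sqrt{2d}.$$

*Step 2: Choosing the loading.* Let $y$ and $z$ equal $-n^{-1/2}$ and $\beta$, respectively, on a common set of $K$ coordinates. Then

$$\alpha\asymp\mu k^{3/2}/n,\qquad \|y\|^2\asymp M/n,\qquad \|z\|^2\asymp\mu^2k^2/n,$$

and all three tend to zero. When $\|a^\circ\|=1$, equation (5.6) is solved by

$$t=\frac{2w}{1+\sqrt{1+4w^2}},\qquad w=\frac{y'z}{1+\|y\|^2-\|z\|^2}.$$

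Put $x(k_1,k_2)=-\alpha t>0$. The test can compute $x=x(k,k)$. The formulas above give

$$x\asymp\mu^2k^{5/2}n^{-3/2}\sqrt{M/n}=n^{-5\varepsilon/2+o(1)}\widetilde\vartheta, \tag{5.14}$$

$$|x(k_1,k_2)-x|=O(xk^{-1/2}\log n)=o(n^{-1/2}). \tag{5.15}$$

Let $D=\lfloor(s/2x)^r\rfloor-1$. Then $Dx^2\to0$ and $D\le x^{-2}=o(p)$. Define

$$a=(\sqrt{1-(D-1)x^2},\underbrace{x,\dots,x}_{D},0,\dots,0)'.$$

Choose $\nu$ uniformly among the $D$ equal coordinates, so that $\|a^\circ\|=1$.

*Step 3: Forming the data.* Place the anchor in column $\nu$ of an $n\times p$ matrix. Place the carriers at uniformly random hidden positions, and fill the other columns with fresh noise. Draw $u\sim N(0,I_n)$. Add $ua'$ to the matrix, and add $-n^{-1/2}u$ to every carrier. Run the estimator, and declare a clique if $\nu$ is not selected.

Removing the shift $-n^{-1/2}u$ from the carriers without signal changes the law of the data by $o(1)$. To see this, condition on $u$, $v$, $\nu$ and the positions of the carriers with signal. With probability tending to one, $\|u\|^2\le2n$. The shift then has squared norm at most $2$, and it occupies a uniform subset of at most $nd$ among at least $p/4$ noise columns. By (5.4) and (5.13), the $\chi^2$ divergence from the unshifted law is at most

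$$\mathbb Ee^{2\ell}-1\le\exp\{4e^2(nd)^2/p\}-1\to0 .$$

*Step 4: The two errors.* Under the null, the data are $\approx$ a sample from $I+aa'\in\mathcal F^0$, independent of $\nu$. By (5.2) and (5.14), the probability that $\nu$ is not selected is at most

$$\frac{(1+x^2)\,n^{-\delta}s^r\widetilde\vartheta^{2-r}}{Dx^2}+o(1)\le n^{-\delta+5\varepsilon+o(1)}+o(1)\to0 .$$

Under the alternative, the data are $\approx$ a mixture of samples from (5.5). By (5.3) and (5.15), replacing $a_\nu=x$ by $x(k_1,k_2)$ costs another $o(1)$ in total variation. After this replacement, (5.6) holds exactly.

Moreover, $|t|\beta\le2n^{-1/2}\|z\|^2$. Thus $y+tz$ has at most $M$ nonzero entries, each of magnitude at most $2n^{-1/2}$. Its weak-$\ell_r$ radius is at most $2n^{-1/2}s/\tau=o(s)$.

Lemma 5.1 now shows that each model in the mixture belongs to $\mathcal F$ and makes $\nu$ irrelevant. By exact exclusion, $\nu$ is selected with probability at most $1/p+o(1)$.

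The test runs in polynomial time and both of its errors vanish. This contradicts the planted clique hypothesis. ∎
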